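\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{\overline{tr}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{An Exact Neural Feature Ansatz for Deep Nonlinear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Neural Feature Ansatz (NFA) predicts that training makes the Gram matrix of a network's first layer proportional to a power $\alpha$ of its average gradient outer product (AGOP). For linear networks of depth $L$ this is a theorem, with $\alpha=1/L$ (Tansley et al., 2025). Experiments on deep nonlinear networks, however, are fitted with $\alpha=1/2$ or $\alpha=1$. We derive the relation that holds in a nonlinear setting. We consider networks of any depth with centered, smoothed ReLU activations and Gaussian inputs, where the width and the input and output dimensions are large and proportional. All layers are trained by gradient descent on the population loss from a random initialization. We prove that the AGOP approaches a multiple of an explicit increasing function of the Gram matrix, and that this function does not involve the target. Neither balanced initialization nor weight decay is needed, because the nonlinearity itself drives the alignment. The local exponent lies between $1/2$ and $1$ at every depth and width, and the NFA holds with $\alpha=1/2$ in the limit of wide layers. For $L\ge3$, a wide nonlinear network abandons the $1/L$ law even when it starts from the balanced linear solution.
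\end{abstract}

\section{Introduction}

The weights of a trained network record which input directions matter for its task. The Neural Feature Ansatz (NFA) of \citet{radha} makes this quantitative: the first-layer Gram matrix $W_1^\top W_1$ should be proportional to a power of the average gradient outer product (AGOP) of the network. The ansatz agrees with experiments on many architectures, but proofs that training produces it have been largely confined to linear networks.

\citet{tansley} proved that linear networks with $L$ layers satisfy the NFA with exponent $1/L$. Their argument uses the matrices $W_lW_l^\top-W_{l+1}^\top W_{l+1}$, which gradient flow conserves \citep{arora}. These must either vanish initially or be driven to zero by weight decay. The same authors exhibited a ReLU network for which no exponent works. Their results raise two questions. Can training produce the NFA in a deep nonlinear network, where the matrix conservation law is lost? And if the exponent is $1/L$, why are deep networks well described by the exponents $1/2$ \citep{radha} and $1$ \citep{beaglehole}?

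In this work we answer both questions for high-dimensional regression with many outputs. We show that gradient descent drives the AGOP of the full nonlinear network towards a multiple of $\Psi(W_1^\top W_1)$, where $\Psi$ is an explicit spectral map determined by the architecture (Theorem~\ref{thm:main}). So the two matrices come to share their eigenvectors, in the same order. The map $\Psi$ is not a power, but the exponent it induces between any two eigenvalues lies in $[1/2,1]$, whatever the depth. For wide networks the exponent is $1/2$, and the cosine similarity at exponent $1/L$ can be arbitrarily small (Theorem~\ref{thm:wide}). The reason is that the nonlinear part of each neuron acts as noise on the signal carried by its linear part. Reducing this noise replaces the conservation law by a restoring force, whose equilibria we can compute at every depth.

Among other approaches to the NFA, \citet{beaglehole} study the alignment of weights and tangent features early in training. \citet{boix} derive from stationarity an identity in which the AGOP is replaced by a matrix involving the loss. \citet{ziyin} obtain alignment relations from a balance between gradient noise and weight decay, under stationarity assumptions. Our equilibrium condition resembles their alignment of representations and gradients, but it requires neither ingredient. \citet{rawal} give an identity for the failure of balancedness with general activations and use it to study escape from saddles.

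Replacing a nonlinearity by a linear map plus noise is known as Gaussian equivalence, and is well established for random features \citep{pennington,hulu,schroder}. We need it for trained weights, and prove the required version in the Appendix. The closest dynamical analysis is that of \citet{shevchenko}, who follow the spectrum of a two-layer autoencoder while its singular vectors stay nearly random. Our limiting loss is a variant of the dropout loss of a deep linear network, which \citet{mianjy} relate to the nuclear norm.

\paragraph{Notation:} We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. We set $\cos(X,Y)=\langle X,Y\rangle/(\|X\|_F\|Y\|_F)$ and $\tr X=\Tr X/m$, where $m$ is the width. The diagonal part of $X$ is $\Diag X$, and $\odot$ is the entrywise product. The parameters are $\theta=(W_1,\dots,W_L)$, and $\nabla_l$ is the gradient in $W_l$. The constants $c,C>0$ may change from line to line and never depend on the input dimension $d$. ``With high probability'' means with probability tending to one as $d\to\infty$.

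\section{Preliminaries}

\paragraph{Target functions.}
The input is $x\sim N(0,I_d)$. We take vector-valued targets of the kind used in the experiments of \citet{tansley},
\[
f^*(x)=U_2\,g(U_1x+b^*)+c^*,\qquad T:=\E[f^*(x)x^\top],
\]
with $c^*$ chosen so that $\E f^*=0$. The link $g$ is fixed, acts entrywise, and has bounded derivatives of every order at least one. For a fixed $R$, the matrices $U_1,U_2$ have norm at most $R$ and dimensions at most $Rd$. Then $\|T\|\le C$. We assume that $\|T\|_F^2\ge d/R$. Linear targets are included, and $T$ may be rank deficient.

\paragraph{Networks.}
The depth $L\ge2$ is fixed, and the hidden layers have width $m$ with $m/d\to\gamma\in(0,\infty)$. The network is
\begin{equation}
h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\sigma(z_l)-\E\sigma(z_l),\qquad f(x)=z_L .
\end{equation}
Subtracting the mean is the population form of mean-only batch normalization \citep{salimans}, with no learned shift. The activation is
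\[
\sigma(z)=z+\phi(z),\qquad \phi(z)=\kappa\tau\,\varphi(z/\tau),\qquad \kappa,\tau>0 .
\]
Here $\varphi$ is a fixed even function with bounded derivatives of every order at least one, and $\varphi'(z)\to1$ as $z\to\infty$. Thus $\sigma$ is $z+\kappa|z|$ with its corner rounded at scale $\tau$. Up to a constant factor, $\kappa=1$ gives the ReLU and $\kappa<1$ gives the leaky ReLUs. Softplus, GELU and SiLU are roundings of this form. The excluded value $\kappa=0$ gives the linear networks of \citet{tansley}.

\paragraph{Training.}
We run gradient descent on $\cL(\theta)=\frac12\E|f(x)-f^*(x)|^2$, with optional weight decay $\lambda\ge0$:
\begin{equation}\label{eq:gd}
\theta_{n+1}=\theta_n-\eta\,(\nabla\cL(\theta_n)+\lambda\theta_n).
\end{equation}
All results hold for both of the following initializations.
\begin{itemize}
\item[(G)] \emph{Gaussian.} The entries of $W_1,\dots,W_{L-1}$ are independent $N(0,1/\text{fan-in})$, and $W_L=0$.
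\item[(B)] \emph{Balanced.} Let $T=\Omega_L\Sigma\Omega_0^\top$ be a reduced singular value decomposition, and let $\Omega_1,\dots,\Omega_{L-1}$ be independent uniformly random matrices with orthonormal columns. Set $W_l=\Omega_l\Sigma^{1/L}\Omega_{l-1}^\top$. Here we assume that $\gamma$ exceeds a constant $\gamma_0(L,\kappa,R,g)>1$.
\end{itemize}
For $\kappa=0$, (B) minimizes $\cL$ and satisfies the NFA with exponent $1/L$.

\paragraph{The AGOP and the NFA.}
Let $Df(x)$ be the Jacobian of $f$ in $x$, and put
\[
M=W_1^\top W_1,\qquad A_f=\E[Df(x)^\top Df(x)].
\]
The NFA with exponent $\alpha$ is the relation $M\propto A_f^\alpha$. We write $M_n,A_n$ for these matrices at step $n$.

\paragraph{Matrix inequalities.}
For positive semidefinite $d\times d$ matrices $X,Y$, a Lipschitz function $u$ and $\alpha\in(0,1]$, we have \citep{wihler,powers}
\begin{equation}\label{eq:matrix}
\begin{gathered}
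\|u(X)-u(Y)\|_F\le \operatorname{Lip}(u)\|X-Y\|_F,\qquad
\|X^\alpha-Y^\alpha\|_F\le d^{(1-\alpha)/2}\|X-Y\|_F^\alpha,\\
\|X^{1/2}-Y^{1/2}\|_F^2\le\|X-Y\|_* .
\end{gathered}
\end{equation}

\section{The NFA for deep nonlinear networks}

We first describe the function that takes the place of the power law. Throughout, let
\[
v=\kappa^2(1-2/\pi),\qquad w(z)=\frac{z}{z+v}.
\]

\begin{definition}\label{def:psi}
Given a nonzero $M\succeq0$, let $\hat M=mM/\Tr M$. Define functions on $[0,\infty)$ by
\[
u_0(z)=z+v,\qquad u_{j+1}(z)=w(z)u_j(z)+\kappa^2\tr\big[(wu_j)(\hat M)\big],\qquad \psi(z)=z\,u_{L-1}(z).
\]
We set $\Psi(M)=\psi(\hat M)$.
\end{definition}

For example, $\Psi(M)=\hat M^2+\kappa^2\hat M$ when $L=2$.

\begin{lemma}\label{lem:psi}
For every $L\ge2$ and all $z\ge z'>0$,
\begin{equation}\label{eq:exponent}
\left(\frac{\psi(z)}{\psi(z')}\right)^{1/2}\le\frac{z}{z'}\le\frac{\psi(z)}{\psi(z')} .
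\end{equation}
Moreover $\psi(z)\ge z^2$, and with $\Delta=(1+\kappa^2d/m)^{L-1}-1$ we have $\|\Psi(M)^{1/2}-\hat M\|_F\le\frac{\Delta}{2}\|\hat M\|_F$.
\end{lemma}

\begin{proof}
Each $u_j$ is increasing, which gives the right inequality in \eqref{eq:exponent}. Since $u_1=z+\kappa^2\ge u_0$ and the recursion preserves order, $u_{j+1}\ge u_j$ for all $j$. Put $e_j=u_j(0)$ and $\rho_j=u_j/(z+v)$, so that $\rho_0=1$ and $\rho_{j+1}=w\rho_j+(1-w)e_{j+1}/v$. If $\rho_j$ is nonincreasing, then $\rho_j\le e_j/v\le e_{j+1}/v$, and
\[
\rho_{j+1}'=w\rho_j'+w'(\rho_j-e_{j+1}/v)\le0 .
\]
By induction $\psi(z)/z^2=\rho_{L-1}(z)/w(z)$ is nonincreasing, which gives the left inequality.

For $j\ge1$, the bound $w\le1$ gives $u_{j+1}\le u_j+e_{j+1}$ and $e_{j+1}\le\kappa^2\tr u_j(\hat M)=(1+\kappa^2d/m)e_j$. As $e_1=\kappa^2$, we get $z\le u_{L-1}(z)\le z+m\Delta/d$. Hence $0\le\sqrt{\psi(z)}-z\le m\Delta/(2d)$. We conclude using $\|\hat M\|_F\ge m/\sqrt d$.
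\end{proof}

By \eqref{eq:exponent}, the relation $A_f\propto\Psi(M)$ is an NFA whose local exponent lies in $[1/2,1]$. Our main result is that training produces this relation.

\begin{theorem}[NFA for deep nonlinear networks]\label{thm:main}
There are $C,\lambda_0>0$, depending only on $L,\kappa,\gamma,R,g$, with the following property. Let $t\ge1$ and $\lambda\in[0,\lambda_0]$. Let $\eta,\tau>0$ be sufficiently small, depending on $t$ but not on $d$, and put $N=\lceil t/\eta\rceil$. With high probability there are scalars $c_n\in[1/C,C]$ such that the errors
\[
\varepsilon_n:=d^{-1/2}\,\|A_n-c_n\Psi(M_n)\|_F
\]
satisfy
\begin{equation}
\frac1N\sum_{n<N}\varepsilon_n^2\le C\Big(\frac1t+\lambda^2\Big).
\end{equation}
\end{theorem}

Since $\Psi(M)\succeq\hat M^2$, we have $\|\Psi(M)\|_F\ge c\sqrt d$, so $\varepsilon_n$ controls the relative error. Without weight decay, its mean square tends to zero as the training time $t$ grows, at every ratio $\gamma$.

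\begin{corollary}\label{cor:cos}
On the event of Theorem~\ref{thm:main}, for every $n<N$,
\[
\cos(A_n,\Psi(M_n))\ge1-C\varepsilon_n^2,\qquad
\cos(M_n,A_n^{1/2})\ge1-\frac{\Delta^2}{4}-C\sqrt{\varepsilon_n}.
\]
\end{corollary}

\begin{proof}
For $X,Y\succeq0$ we have $\cos(X,Y)\ge\cos^2(X,Y)\ge1-\|X-Y\|_F^2/\|Y\|_F^2$. This gives the first bound and, with Lemma~\ref{lem:psi}, $\cos(M,\Psi(M)^{1/2})\ge1-\Delta^2/4$. By \eqref{eq:matrix}, $\|A_n^{1/2}-(c_n\Psi(M_n))^{1/2}\|_F\le\sqrt{d\varepsilon_n}$, while $\|\Psi(M_n)^{1/2}\|_F\ge c\sqrt d$. The second bound follows.
\end{proof}

\subsection{Replacing the conservation law}

We compare the network with a linear network that has noise added in each hidden layer. For $z\sim N(0,q)$, let
\[
\nu_\tau(q)=\Var\phi(z),\qquad\tilde\nu_\tau(q)=\E\phi'(z)^2,\qquad\text{so that}\qquad \nu_\tau'(q)=\Cov(z\phi'(z),\phi(z))/q .
\]
Set $\nu_0(q)=vq$ and $\tilde\nu_0(q)=\kappa^2$. By dominated convergence, $(\nu_\tau,\nu_\tau',\tilde\nu_\tau)\to(\nu_0,\nu_0',\tilde\nu_0)$ as $\tau\to0$, uniformly on compact subsets of $(0,\infty)$. With $J=W_L\cdots W_1$, we define the \emph{effective} covariances, AGOPs and loss by
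\begin{align}
Z_1&=W_1W_1^\top,\qquad q_l=\tr Z_l,\qquad Z_{l+1}=W_{l+1}\big(Z_l+\nu_\tau(q_l)I\big)W_{l+1}^\top,\\
\bar A_{L-1}&=W_L^\top W_L,\qquad \bar A_{l-1}=W_l^\top\big(\bar A_l+\tilde\nu_\tau(q_l)(\tr\bar A_l)I\big)W_l,\label{eq:Abar}\\
\cE_\tau(\theta)&=\tfrac12\Tr Z_L-\langle T,J\rangle+\tfrac12\|T\|_F^2 .
\end{align}
The next lemma, proved in Appendix~\ref{app:equiv}, justifies these definitions.

\begin{lemma}\label{lem:equiv}
Fix $\tau,\eta>0$, $\lambda\ge0$ and $N$. Let $\bar\theta_n$ follow \eqref{eq:gd} from $\bar\theta_0=\theta_0$, with $\cE_\tau$ in place of $\cL$. Suppose that, with high probability, every $\bar\theta_n$ with $n\le N$ satisfies $\max_l\|W_l\|\le C$ and $\min_{l<L}q_l\ge c$. Then there is a constant $C'$ such that, with high probability and for all $n\le N$, the weights of $\theta_n$ have norm at most $(\log d)^{C'}$ and
\[
\|\theta_n-\bar\theta_n\|_F+\|A_n-\bar A_0(\bar\theta_n)\|_F\le d^{1/3}.
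\]
\end{lemma}

In the rest of this subsection the effective quantities are taken at $\tau=0$, and $\cE=\cE_0$. Let $H_0=I$ and $K_L=I$. For $1\le l<L$, let
\[
H_l=Z_l+vq_lI,\qquad B_l=W_{l+1}^\top K_{l+1}W_{l+1},\qquad\beta_l=\tr B_l,\qquad K_l=B_l+v\beta_lI .
\]
The map $X\mapsto X+v(\tr X)I$ is self-adjoint, so $\Tr Z_L=\Tr(K_lW_lH_{l-1}W_l^\top)$ for every $l$. Neither $K_l$ nor $H_{l-1}$ involves $W_l$. Therefore
\begin{equation}\label{eq:grad}
\nabla_l\cE=K_lW_lH_{l-1}-(W_L\cdots W_{l+1})^\top T\,(W_{l-1}\cdots W_1)^\top .
\end{equation}
The target cancels when we compare adjacent layers:
\begin{equation}\label{eq:noether}
(\nabla_l\cE)W_l^\top-W_{l+1}^\top\nabla_{l+1}\cE=K_lZ_l-B_lH_l=v\,(\beta_lZ_l-q_lB_l).
\end{equation}
Let $\theta(s)$ be the gradient flow of $\cF=\cE+\frac\lambda2\|\theta\|_F^2$ from $\theta_0$. By \eqref{eq:noether}, the imbalance $X_l=W_lW_l^\top-W_{l+1}^\top W_{l+1}$ obeys
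\begin{equation}\label{eq:imbalance}
\dot X_l=-2\lambda X_l-2v\,(\beta_lZ_l-q_lB_l).
\end{equation}
A linear network has only the first term, which leads to the $1/L$ law. For a nonlinear network without weight decay, equilibrium requires $Z_l\propto B_l$ instead. The second term also damps the weights, which gives bounds that are uniform in both time and dimension (Appendix~\ref{app:bounds}).

\begin{lemma}\label{lem:bounds}
There are $s_0,\lambda_0,c,C>0$ such that, with high probability, the following holds for all $\lambda\in[0,\lambda_0]$. For all $s\ge0$, the flow satisfies $\max_l\|W_l\|\le C$ and $\min_{l<L}q_l\ge c$. For all $s\ge s_0$, it also satisfies $\min_{l<L}\beta_l\ge c$.
\end{lemma}

We now solve the equilibrium conditions, in a stable form.

\begin{lemma}\label{lem:law}
If $\max_l\|W_l\|\le C$ and $q_l,\beta_l\ge c$ for $l<L$, then
\[
\|\bar A_0-q_1\beta_1\Psi(M)\|_F\le C'\,\|\nabla\cE(\theta)\|_F ,
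\]
with $C'$ independent of $d$.
\end{lemma}

\begin{proof}
Let $\epsilon=\|\nabla\cE\|_F$, and write $\approx$ for equality up to $O(\epsilon)$ in Frobenius norm. A scalar error $O(\epsilon/\sqrt d)$ multiplying a matrix of bounded operator norm is of this size. Put $Y_l=Z_l/q_l$, so that $\Tr Y_l=m$. By \eqref{eq:noether}, $B_l\approx\beta_lY_l$.

\emph{Adjacent layers have the same spectrum.} Fix $1\le l\le L-2$. Write $W=W_{l+1}$, $Y=Y_l$, $Y'=Y_{l+1}$, $a=q_l/q_{l+1}$ and $a'=\beta_{l+1}/\beta_l$. The recursions for $Z_{l+1}$ and $B_l$ give
\[
Y'=aW(Y+vI)W^\top,\qquad Y\approx a'W^\top(Y'+vI)W .
\]
Let $p(z)=z(z+v)$, $\rho=a/a'$ and $X=\sqrt a\,(Y'+vI)^{1/2}W(Y+vI)^{1/2}$. Then
\[
XX^\top=p(Y'),\qquad X^\top X\approx\rho\,p(Y).
\]
Take a polar decomposition $X=p(Y')^{1/2}Q$ with $Q$ orthogonal. The inverse $p^{-1}$ is $1/v$-Lipschitz on $[0,\infty)$, so \eqref{eq:matrix} gives
\[
Q^\top Y'Q\approx p^{-1}(\rho\,p(Y)).
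\]
We have $p^{-1}(\rho p(z))\ge\sqrt\rho\,z$ if $\rho\ge1$, and the reverse inequality if $\rho\le1$. Taking traces gives $|\sqrt\rho-1|\,m\le C\sqrt d\,\epsilon$. Thus $\rho=1+O(\epsilon/\sqrt d)$, and
\begin{equation}\label{eq:iso}
Q^\top Y_{l+1}Q\approx Y_l .
\end{equation}
The polar decomposition also gives $W=a^{-1/2}Y'^{1/2}Q(Y+vI)^{-1/2}$. Hence, for any function $u$ that is bounded and Lipschitz on an interval containing the spectra,
\begin{equation}\label{eq:pull}
\beta_{l+1}W_{l+1}^\top u(Y_{l+1})W_{l+1}
=\frac{\beta_l}{\rho}(Y+vI)^{-1/2}Q^\top Y'u(Y')Q\,(Y+vI)^{-1/2}\approx\beta_l\,(wu)(Y_l).
\end{equation}

\emph{The recursion for the AGOP.} The $u_j$ are bounded and Lipschitz on bounded intervals, uniformly in $d$. We show by downward induction that
\begin{equation}\label{eq:hidden}
\bar A_l\approx\beta_l\,(wu_{L-l-1})(Y_l),\qquad 1\le l\le L-1 .
\end{equation}
For $l=L-1$ this reads $B_{L-1}\approx\beta_{L-1}Y_{L-1}$. Assume it for some $l$. The matrices $Y_1$ and $\hat M$ have the same nonzero eigenvalues, and $w(0)=0$. So \eqref{eq:iso} gives $\tr(wu_j)(Y_l)=\tr(wu_j)(\hat M)+O(\epsilon/\sqrt d)$. By Definition~\ref{def:psi},
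\[
\bar A_l+\kappa^2(\tr\bar A_l)I\approx\beta_l\,u_{L-l}(Y_l).
\]
If $l\ge2$, then \eqref{eq:Abar} and \eqref{eq:pull} yield \eqref{eq:hidden} for $l-1$. If $l=1$, we obtain $\bar A_0\approx\beta_1W_1^\top u_{L-1}(Y_1)W_1=q_1\beta_1\psi(\hat M)$.
\end{proof}

\textbf{Remark:} Taking $u=1$ in \eqref{eq:pull} shows that $W_{l+1}^\top W_{l+1}$ is close to a multiple of $w(Y_l)$. Together with \eqref{eq:hidden}, this says that in the hidden layers too, the Gram matrix and the effective AGOP are increasing functions of a common matrix.

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Lemma~\ref{lem:bounds}. Along the flow, let $c(s)=q_1\beta_1$ for $s\ge s_0$ and $c(s)=1$ for $s<s_0$. Put $\bar\varepsilon(s)=d^{-1/2}\|\bar A_0-c(s)\Psi(M)\|_F$. For $s<s_0$ we have $\bar\varepsilon\le C$. For $s\ge s_0$, Lemma~\ref{lem:law} gives $\bar\varepsilon^2\le C\|\nabla\cF\|_F^2/d+C\lambda^2$. Since $\cF\ge0$, we have $\int_0^\infty\|\nabla\cF\|_F^2\,ds\le\cF(\theta_0)\le Cd$. Hence there are times $t_n\in[n\eta,(n+1)\eta]$ with
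\begin{equation}\label{eq:avg}
\frac1N\sum_{n<N}\bar\varepsilon(t_n)^2\le\frac{1}{N\eta}\int_0^{N\eta}\bar\varepsilon(s)^2ds\le C\Big(\frac1t+\lambda^2\Big).
\end{equation}

The gradient of $\cE_\tau$ is given by \eqref{eq:grad}, with $vq_l$ replaced by $\nu_\tau(q_l)$ in $H_l$ and $v$ replaced by $\nu'_\tau(q_l)$ in $K_l$. Consider an operator-norm neighborhood of the trajectory, of small fixed radius. There $\nabla\cE$ is bounded and Lipschitz in operator norm. Also, $\nabla\cE_\tau$, $q_l$ and $\bar A_0$ converge there to their values at $\tau=0$. All of this is uniform in $d$. By the usual Gronwall estimate for Euler's method, the operator-norm distance between $\bar\theta_n$ and $\theta(s)$, for $n\le N$ and $s\in[n\eta,(n+1)\eta]$, tends to zero as $\eta,\tau\to0$, uniformly in $d$.

In particular, Lemma~\ref{lem:equiv} applies for small $\eta,\tau$. By \eqref{eq:matrix}, $\Psi$ is Lipschitz in Frobenius norm on $\{\|M\|\le\Lambda,\ \tr M\ge c\}$, with a constant polynomial in $\Lambda$. So the passage from $\bar\theta_n$ to $\theta_n$ changes the normalized error by at most $d^{-1/6}(\log d)^{C'}$, for a constant $C'$. Put $c_n=c(t_n)$. For small $\eta,\tau$ we get $\varepsilon_n\le\bar\varepsilon(t_n)+t^{-1/2}$ for all $n<N$, with high probability. Now \eqref{eq:avg} completes the proof.
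\end{proof}

\textbf{Remark:} The network does not become linear. For $s\ge s_0$, the matrix $\bar A_0-J^\top J$ is positive semidefinite and has trace at least $\kappa^2\beta_1\Tr M\ge cd$. So the nonlinearity accounts for a fixed fraction of the AGOP.

\section{The NFA for wide networks}

When $\gamma$ is large, $\Delta$ is small, and Corollary~\ref{cor:cos} gives the NFA with exponent $1/2$. This would not exclude other exponents if the AGOP had a flat spectrum. We therefore identify the matrices that are learned. Write $|T|=(T^\top T)^{1/2}$.

\begin{theorem}[The exponent of wide networks]\label{thm:wide}
Let $\epsilon>0$. In the setting of Theorem~\ref{thm:main}, take $\gamma$ sufficiently large, then $t$ sufficiently large and $\lambda\ge0$ sufficiently small, and then $\eta,\tau$ sufficiently small. With high probability, all but a fraction $\epsilon$ of the steps $n<N$ satisfy
\begin{gather*}
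\|A_n-T^\top T\|_*\le\epsilon d,\qquad \cos(M_n,A_n^{1/2})\ge1-\epsilon,\qquad\cos(M_n,|T|)\ge1-\epsilon,\\
\big|\cos(M_n,A_n^{1/L})-\cos(|T|,|T|^{2/L})\big|\le\epsilon .
\end{gather*}
\end{theorem}

The proof is in Appendix~\ref{app:wide}.

\paragraph{What happens to the exponent $1/L$?}
Let $L\ge3$. Then $\cos(|T|,|T|^{2/L})<1$ unless all nonzero singular values of $T$ are equal, and this cosine can be arbitrarily small. Indeed, suppose that a fraction $a^{1+2/L}$ of the singular values equal $1$ and the others equal $a<1$. Then the cosine is at most $2a^{1/2-1/L}$. This applies to initialization (B), which starts with $M=|T|^{2/L}$. It also applies with a small positive weight decay at times $t\gg1/\lambda$, where a linear network would obey the $1/L$ law.

\paragraph{Low-rank structure.}
Take (G) and $\lambda=0$. Then $M$ starts close to a multiple of the identity and becomes aligned with $|T|$. In the sense of cosine similarity, the first layer therefore discards the kernel of $T$, which contains every direction in which $f^*$ is constant. No regularization is involved.

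\section{Conclusion}

In a high-dimensional regime, gradient descent makes the AGOP of a deep nonlinear network an explicit increasing function of its first-layer Gram matrix. Depth changes this function, but never takes its exponent outside $[1/2,1]$. The $1/L$ law is thus sensitive to the linearity of the activation.

The scope of the result should be kept in mind. We assume Gaussian inputs, population gradients, centered activations and a rounded corner. The dimension tends to infinity before the training time does, and in this range of times the weights respond to the target only through $T$. We make no claim about times that grow with $d$, when individual neurons may specialize. The example of \citet{tansley} shows that specialized networks can violate the NFA.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:bounds}}\label{app:bounds}

\emph{The initial phase.} Under either initialization, with high probability, $\|W_l\|\le C$ for all $l$ and $q_l\ge\|W_l\cdots W_1\|_F^2/m\ge c$ for $l<L$. On bounded sets, \eqref{eq:grad} is bounded and Lipschitz in operator norm. So these bounds persist, with other constants, up to a small fixed time $s_0$. We claim that, for small $s_0$ and then small $\lambda_0$,
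\begin{equation}\label{eq:beat}
\cE(\theta(s))\le\cF(\theta(s_0))\le\tfrac12\|T\|_F^2-cd\qquad(s\ge s_0).
\end{equation}
Under (G), $\cE(\theta_0)=\frac12\|T\|_F^2$. By Chebyshev's inequality, applied one layer at a time, with high probability
\[
\|\nabla_L\cE(\theta_0)\|_F^2=\|W_{L-1}\cdots W_1T^\top\|_F^2=(\gamma+o(1))\|T\|_F^2 .
\]
Thus $\cF$ decreases at rate at least $cd$ on $[0,s_0]$, which gives \eqref{eq:beat}. Under (B), $J=T$, and each $Z_l$ has bounded norm and rank at most $d$. Hence
\begin{equation}\label{eq:Bloss}
2\cE(\theta_0)=v\sum_{l<L}q_l\|W_L\cdots W_{l+1}\|_F^2\le Cd/\gamma,
\end{equation}
with $C$ independent of $\gamma$. This gives \eqref{eq:beat} for a suitable $\gamma_0$.

\emph{Frobenius norms.} Let $s\ge s_0$ and $a_l=\|W_l\|_F^2/m$. By \eqref{eq:beat}, $\frac12\Tr Z_L+cd\le\langle T,J\rangle$. Since $Z_L\succeq JJ^\top$, we get $\|J\|_F^2\le\Tr Z_L\le Cd$ and $\|J\|_*\ge cd$. So $J$ has at least $cd$ singular values above $c$. Weyl's inequality for singular values gives
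\[
\operatorname{sv}_{L(j-1)+1}(J)\le\prod_l\operatorname{sv}_j(W_l)\le\prod_l\frac{\|W_l\|_F}{\sqrt j}.
\]
Taking $j$ to be a small multiple of $d$ shows that $\prod_la_l\ge c$. In the other direction, $q_1=a_1$ and $q_{l+1}\ge vq_la_{l+1}$, so $q_L\le C$ gives $\prod_la_l\le C$.

The last term of \eqref{eq:imbalance} is traceless, so $|a_l-a_{l+1}|\le C$ at all times. The upper bound on the product now gives $a_l\le C$ for all $l$, and the lower bound then gives $a_l\ge c$. From $q_{l+1}\ge vq_la_{l+1}$ we obtain $c\le q_l\le C$. From $\beta_{L-1}=a_L$ and $\beta_l\ge v\beta_{l+1}a_{l+1}$ we obtain $\beta_l\ge c$.

\emph{Operator norms.} We have $Z_L\succeq JJ^\top+vq_{L-1}W_LW_L^\top$ and $TJ^\top+JT^\top\preceq2JJ^\top+\frac12TT^\top$. Therefore, at all times,
\begin{equation}\label{eq:last}
\frac{d}{ds}W_LW_L^\top=-2Z_L+TJ^\top+JT^\top-2\lambda W_LW_L^\top\preceq-2vq_{L-1}W_LW_L^\top+\tfrac12TT^\top .
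\end{equation}
Testing against fixed vectors bounds $\|W_L\|$ uniformly in time. Suppose that $W_{l+1},\dots,W_L$ are uniformly bounded. Then so is $B_l$. Also $Z_l\succeq cW_lW_l^\top\succeq cX_l$. So \eqref{eq:imbalance} gives $\dot X_l\preceq-(c+2\lambda)X_l+CI$ for $s\ge s_0$. Hence $X_l\preceq CI$, which bounds $W_lW_l^\top=X_l+W_{l+1}^\top W_{l+1}$. Downward induction on $l$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:wide}}\label{app:wide}

In this proof $C$ does not depend on $\gamma$. We take $\gamma$ large and $\lambda\le\gamma^{-2}$, and put $s_1=\gamma^{-3/4}$. We first show that
\begin{equation}\label{eq:fit}
\cF(\theta(s))\le Cd\,\gamma^{-1/4}\qquad(s\ge s_1).
\end{equation}
Under (B) this follows from \eqref{eq:Bloss}. Under (G), let $P=W_{L-1}\cdots W_1$, with initial value $P_0$. Standard bounds for Gaussian matrices show that, with high probability, initially $\|W_1\|\le2\sqrt\gamma$, $\|W_l\|\le3$ for $1<l<L$, and all $d$ singular values of $P_0$ exceed $\sqrt\gamma/2$.

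By \eqref{eq:last}, $\|W_L\|^2\le Cs$. As long as $W_1,\dots,W_{L-1}$ have moved by at most $1$ in norm, we have, for $l<L$,
\[
q_l\le C,\qquad\|H_l\|\le C\gamma,\qquad\|K_l\|\le Cs,\qquad\|H_{L-1}-PP^\top\|\le C .
\]
By \eqref{eq:grad}, $\|\dot W_l\|\le C(s\gamma+\sqrt{s\gamma}+1)$ for $l<L$. Up to time $s_1$ these weights therefore move by at most $C\gamma^{-1/2}$, and $\|P-P_0\|\le C$.

Let $W^*=TP_0^+$, where $P_0^+$ is the pseudoinverse. Then $W^*P_0=T$ and $\|W^*\|_F^2\le Cd/\gamma$. At any time $s\le s_1$, replacing $W_L$ by $W^*$ gives $\cF$ a value of at most
\[
\tfrac12\|W^*(P-P_0)\|_F^2+\tfrac12\Tr\big[W^*(H_{L-1}-PP^\top)W^{*\top}\big]+C\lambda m\le Cd/\gamma .
\]
Since $\cF$ is convex in $W_L$, we get $\frac{d}{ds}\frac12\|W_L-W^*\|_F^2\le Cd/\gamma-\cF(\theta(s))$. Integrating over $[0,s_1]$ and using that $\cF$ decreases proves \eqref{eq:fit}.

Next, $2\cE=\|J-T\|_F^2+(\Tr Z_L-\|J\|_F^2)$. At fixed weights, $\Tr Z_L=\Tr(W_1^\top K_1W_1)$ is a polynomial in $v$ of degree at most $L-1$, with nonnegative coefficients and constant term $\|J\|_F^2$. By \eqref{eq:Abar}, $\Tr\bar A_0$ is the same polynomial evaluated at $\kappa^2$. As $\bar A_0\succeq J^\top J$, we get $\|\bar A_0-J^\top J\|_*\le2(\kappa^2/v)^{L-1}\cE$. With \eqref{eq:fit}, this yields
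\[
\|\bar A_0-T^\top T\|_*\le Cd\,\gamma^{-1/8}\qquad(s\ge s_1).
\]
The comparison in the proof of Theorem~\ref{thm:main} transfers this bound to $A_n$ for $n\eta\ge s_1$. By \eqref{eq:matrix}, $d^{-1/2}\|A_n^{1/2}-|T|\|_F$ is then arbitrarily small for large $\gamma$. So is $d^{-1/2}\|A_n^{1/L}-|T|^{2/L}\|_F$, on taking $\alpha=2/L$. Both $|T|$ and $|T|^{2/L}$ have Frobenius norm at least $\sqrt d/C$.

Finally, $\Delta$ is arbitrarily small for large $\gamma$. Once $\gamma$ is fixed, Theorem~\ref{thm:main}, Markov's inequality and Corollary~\ref{cor:cos} bound $1-\cos(M_n,A_n^{1/2})$ by $\Delta^2/4$ plus an arbitrarily small term, outside an arbitrarily small fraction of the steps. All four claims follow. \qed

\subsection{Proof of Lemma~\ref{lem:equiv}}\label{app:equiv}

Here $\tau$ is fixed, and we write $\nu,\tilde\nu$ for $\nu_\tau,\tilde\nu_\tau$. Let $D_l=\diag\sigma'(z_l)$ and define
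\begin{gather*}
\delta_L=f-f^*,\qquad b_l=W_{l+1}^\top\delta_{l+1},\qquad \mu_l=\E[D_lb_l],\qquad\delta_l=D_lb_l-\mu_l,\\
G_{L-1}=W_L^\top W_L,\qquad G_{l-1}=W_l^\top D_lG_lD_lW_l .
\end{gather*}
The vectors $z_l,h_l,b_l,\delta_l$ have mean zero, and centering is self-adjoint in $L^2$. So the chain rule gives $\nabla_l\cL=\E[\delta_lh_{l-1}^\top]$ and $A_f=\E G_0$. We need two auxiliary results: a stability estimate, and a comparison of gradients at randomly rotated weights.

\begin{lemma}\label{lem:stab}
Suppose that all weights of $\theta$ and $\theta'$ have norm at most $\Lambda$, where $\Lambda\ge\log d$ and $d$ is large. Then $\|\nabla_l\cL(\theta)\|+\|A_f(\theta)\|\le\Lambda^C$ and
\[
\|\nabla\cL(\theta)-\nabla\cL(\theta')\|_F+\|A_f(\theta)-A_f(\theta')\|_F\le\Lambda^C(\|\theta-\theta'\|_F+1).
\]
\end{lemma}

\begin{proof}
We use the Gaussian inequality $\|F-\E F\|_{L^p}\le C\sqrt p\,\|\nabla F\|_{L^p}$ for $p\ge2$ \citep{pisier}. The maps $z_l,h_l,\delta_L$ are $\Lambda^C$-Lipschitz in $x$. Suppose that the operator norm of the Jacobian $D\delta_{l+1}$ is at most $(p\Lambda)^C$ in $L^p$, for all $p\ge2$. Then each coordinate of $b_l$ obeys a bound of the same form. So does $\|b_l\|_\infty$, by using the exponent $\max(p,\log m)$. Since $D\delta_l=\diag(\sigma''(z_l)\odot b_l)Dz_l+D_l\,Db_l$, the bound passes to $D\delta_l$. By induction and the Poincar\'e inequality, $\E\delta_l\delta_l^\top$ and $\E h_lh_l^\top$ have norm at most $\Lambda^C$. Cauchy--Schwarz now bounds $\|\nabla_l\cL\|$. The bound on $\|A_f\|$ is immediate.

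Let $r=\|\theta-\theta'\|_F$, and mark quantities at $\theta'$ by a prime. The covariance bound gives $\E|(W_l-W_l')h_{l-1}|^2\le\Lambda^Cr^2$. By induction, $\E|z_l-z_l'|^2+\E|h_l-h_l'|^2\le\Lambda^Cr^2$. Since $\|D_l-D_l'\|_F\le C|z_l-z_l'|$, this proves the claim for $A_f$.

Let $X=\|b_l\|_\infty$ and $\Lambda_1=e\|X\|_{L^{2+\log m}}\le\Lambda^C$. Then $\E[X^2\mathbf 1_{X>\Lambda_1}]\le\Lambda_1^2/m$, and so
\[
\E|(D_l-D_l')b_l|^2\le C\Lambda_1^2\,(\E|z_l-z_l'|^2+1).
\]
Downward induction gives $\E|\delta_l-\delta_l'|^2\le\Lambda^C(r+1)^2$. We finish with Bessel's inequality $\|\E[yy'^\top]\|_F^2\le\E|y|^2\,\|\E y'y'^\top\|$, valid for any random vectors $y,y'$.
\end{proof}

We write $X\prec a$, or $X=O_\prec(a)$, if $\|X\|_{L^p}\le C_{p,\epsilon}d^\epsilon a$ for all $p\ge1$, all $\epsilon>0$ and large $d$. This relation is compatible with sums, products, conditional expectations, and maxima over polynomially many indices. All such bounds below are uniform in the neuron index and the interpolation parameter.

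\begin{lemma}\label{lem:cons}
Let $V_1,\dots,V_L$ be deterministic weights with $\|V_l\|\le C$, and with $q_l\ge c$ for $l<L$. Let $W_l=O_lV_lO_{l-1}^\top$, where $O_1,\dots,O_{L-1}$ are independent Haar orthogonal matrices and $O_0,O_L$ are identities. Then
\[
\|\nabla_l\cL-\nabla_l\cE_\tau\|_*\prec\sqrt d,\qquad\|A_f-\bar A_0\|_*\prec\sqrt d .
\]
\end{lemma}

\begin{proof}
We replace the nonlinear terms by Gaussians, one layer at a time. The error is controlled by second derivatives, in the spirit of \citet{chatterjee}. We use two standard consequences of concentration on the sphere, for a Haar matrix $O$. If $y$ is independent of $O$ and $|y|\prec a$, then $\|Oy\|_\infty\prec ad^{-1/2}$. If $X$ is deterministic with bounded norm, then
\begin{equation}\label{eq:haar}
\max_{i,k}\big|(OXO^\top-(\tr X)I)_{ik}\big|\prec d^{-1/2}.
\end{equation}

Let $s_l=\nu(q_l)^{1/2}$, which is deterministic and lies in $[c,C]$. Put
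\[
\xi_l=\frac{\phi(z_l)-\E\phi(z_l)}{s_l},\qquad\omega_l=(x,\xi_1,\dots,\xi_l),\qquad S_1=W_1,\qquad S_{l+1}=W_{l+1}[S_l,\ s_lI].
\]
Then $z_l=S_l\omega_{l-1}$, $h_l=[S_l,\ s_lI]\omega_l$, $Z_l=S_lS_l^\top$ and $\cE_\tau=\frac12\|S_L-[T,\ 0]\|_F^2$.

Freeze the vectors $\E\phi(z_l)$ and $\mu_l$, which have norm $O(\sqrt d)$. The computation can then be run from an arbitrary value of $\omega_j$. This makes the following into functions of $\omega_j$, which we call functions of \emph{level} $j$:
\begin{itemize}
\item $f^*$, and $\omega_l$ and $z_l$ for all $l$;
\item $\phi(z_l)$, $D_l$ and $\delta_l$ for $l>j$;
\item $b_l$ and $G_l$ for $l\ge j$.
\end{itemize}
A function of level $j$ also has every lower level, by substitution. Let $\E_j$ denote expectation over a standard Gaussian $\omega_j$, with the weights fixed. Thus $\E_0$ is the true expectation.

\emph{Step 1: derivative bounds.} Call a random point $\omega$ and random directions $p_1,\dots,p_r$ \emph{admissible} at level $j$ if they satisfy two conditions. First, $|\omega|\prec\sqrt d$, $|p_k|\prec1$, and the $x$-component of $p_k$ satisfies $\|U_1p_k^x\|_\infty\prec d^{-1/2}$. Second, together with $O_1,\dots,O_j$, they are independent of $(O_{j+1},\dots,O_{L-1})$. Say that a function $F$ of level $j$ has \emph{size} $a$ in a given norm if
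\[
\|D^rF(\omega)[p_1,\dots,p_r]\|\prec a\,d^{-r/2}
\]
for each $r\ge0$ and all admissible choices. Sizes multiply, by the Leibniz rule.

We claim that the vectors listed above have size $\sqrt d$ in Euclidean norm, and that the matrices have size $1$ in operator norm. This is clear for $\omega_j$ and its bounded linear images. The condition on $p_k^x$ shows that $f^*$ has size $\sqrt d$ and that $Df^*$ has size $1$. Let $j<l<L$, and suppose that $\omega_{l-1}$ has size $\sqrt d$. The function $O_l^\top z_l$ involves only $O_1,\dots,O_{l-1}$. So its derivatives are independent of $O_l$, and $z_l$ has size $1$ in $\ell_\infty$. By the chain rule, so do $\phi(z_l)$ and $\sigma'(z_l)$. This proves the claim for $\omega_l$ and $D_l$. The claim for $\delta_l,b_l,G_l$ then follows from the Leibniz rule.

\emph{Step 2: one neuron.} Fix $1\le l<L$. Let $\omega$ be a standard Gaussian value of $\omega_{l-1}$, and let $z=S_l\omega$. Write $\xi_l=\chi+\varsigma$, where
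\[
\chi=\frac{\phi(z)-\E_{l-1}\phi(z_l)}{s_l},\qquad\varsigma=\frac{\E_{l-1}\phi(z_l)-\E_0\phi(z_l)}{s_l}.
\]
For $t\in[0,1]$ and an independent standard Gaussian $\tilde\xi$, let
\[
\omega^t=\big(\omega,\ \sqrt t\,\chi+\sqrt{1-t}\,\tilde\xi+t\varsigma\big).
\]
We evaluate functions of level $l$ at $\omega^t$, and write $\E$ for expectation over $(\omega,\tilde\xi)$. This is $\E_l$ at $t=0$ and $\E_{l-1}$ at $t=1$.

Fix a neuron $i$. Let $\mathbf e_i$ be the coordinate direction of $\xi_{l,i}$, and let $\partial_i$ be the derivative along it. Write row $i$ of $S_l$ as $\varrho\,\mathbf n^\top$, with $\varrho>0$ and $|\mathbf n|=1$. Put $\zeta=\mathbf n^\top\omega$, so that $z_i=\varrho\zeta$. Below, primes on $\phi$ and $\nu$ are ordinary derivatives. All other primes are derivatives in $\zeta$, with the remaining Gaussian coordinates fixed.

By \eqref{eq:haar}, $\varrho^2=q_l+O_\prec(d^{-1/2})$. Also $\varrho^{-1}\prec1$, because $Z_l$ has at least $cm$ eigenvalues above $c$, so that $\varrho^2$ dominates a constant times the squared projection of a random unit vector on a subspace of dimension at least $cm$. Hence
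\begin{equation}\label{eq:others}
z_k'=(Z_l)_{ki}/\varrho\prec d^{-1/2}\qquad(k\ne i).
\end{equation}
Write $(\omega^t)'=p+\sqrt t\,\chi_i'\,\mathbf e_i$. The $x$-component of $p$ is $\varrho^{-1}(V_l\cdots V_1)^\top$ applied to row $i$ of $O_l$, which is a uniformly random unit vector. Together with \eqref{eq:others}, this shows that $\mathbf e_i$, $p$ and $\sqrt d\,p'$ are admissible at level $l$.

Let $Y$ have size $a$ at level $l$. Let $\pi(\zeta)$ be even and centered, with $|\pi|\le C(1+|\zeta|)$. We claim that
\begin{equation}\label{eq:cavity}
\E[\pi Y]=\sqrt t\;\E[\pi\chi_i]\;\E[\partial_iY]+O_\prec(a/d).
\end{equation}
Put $\tilde Y=Y-\sqrt t\,\chi_i\partial_iY$. Then $\tilde Y'=DY[p]-\sqrt t\,\chi_i(\partial_iY)'$. Each of $(\partial_iY)'$, $(\partial_iY)''$ and
\[
(DY[p])'=D^2Y[p,(\omega^t)']+DY[p']
\]
is $O_\prec(a/d)$. So $\tilde Y''=O_\prec(a/d)$. As $\pi$ is orthogonal to $1$ and $\zeta$, a Hermite expansion in $\zeta$ gives $\|\E[\pi\tilde Y]\|\le C(\E\|\tilde Y''\|^2)^{1/2}$. The Poincar\'e inequality in $\zeta$ gives $\|\Cov(\pi\chi_i,\partial_iY)\|\le C(\E\|(\partial_iY)'\|^2)^{1/2}$. Both hold in any norm, by duality. This proves \eqref{eq:cavity}.

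\emph{Step 3: changing level.} If $F$ has size $a$ at levels $0,\dots,l$, then
\begin{equation}\label{eq:level}
\|\E_lF-\E_0F\|\prec a\,d^{-1/2}.
\end{equation}
We use induction on $l$, the case $l=0$ being trivial. The case $l-1$, applied to $\phi(z_l)$, gives $|\varsigma|\prec1$. Since $\varsigma$ depends only on $O_1,\dots,O_l$, the direction $(0,\varsigma)$ is admissible at level $l$. Gaussian integration by parts gives
\[
\frac{d}{dt}\E F(\omega^t)=\frac12\sum_i\Big(t^{-1/2}\E[\chi_i\partial_iF]-\E[\partial_i^2F]\Big)+\E\,DF[(0,\varsigma)].
\]
Apply \eqref{eq:cavity} with $\pi=\chi_i$ and $Y=\partial_iF$, which has size $ad^{-1/2}$. Since $\E\chi_i^2=\nu(\varrho^2)/\nu(q_l)=1+O_\prec(d^{-1/2})$, each summand is $O_\prec(t^{-1/2}ad^{-3/2})$. The last term is $O_\prec(ad^{-1/2})$. Integrating in $t$ bounds $\E_lF-\E_{l-1}F$ and proves \eqref{eq:level}.

From now on, $\simeq$ means equality up to $O_\prec(\sqrt d)$ in nuclear norm. An error $O_\prec(1)$ in Frobenius norm is of this kind. Outer products of the vectors in Step~1 have size $d$ in nuclear norm, as do products of the matrices. By \eqref{eq:level}, their expectations at different levels agree up to $\simeq$.

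\emph{Step 4: the gradient.} Let $\Gamma_l=\E_0[\delta_l\omega_{l-1}^\top]$. Passing to level $L-1$ gives $\Gamma_L\simeq S_L-[T,\ 0]$. For $l<L$, split
\[
W_{l+1}^\top\Gamma_{l+1}=\E_0[b_l\omega_l^\top]=[P_l,\ Q_l],\qquad Q_l=\E_0[b_l\xi_l^\top].
\]
We claim that
\begin{equation}\label{eq:back}
\Gamma_l\simeq P_l+\frac{\nu'(q_l)}{s_l}\Diag(Q_l)\,S_l .
\end{equation}
We have $\Gamma_l-P_l\simeq\E_{l-1}[(\phi'(z_l)\odot b_l)\omega_{l-1}^\top]$. Use Step~2 with $t=1$, and let $b$ be coordinate $i$ of $b_l$. Row $i$ of the last matrix is $\E[\phi'(z_i)\,b\,\omega^\top]$.

Consider first its component along $\mathbf n$. The scalar $b$ has size $\sqrt d$. Apply \eqref{eq:cavity} with $\pi$ equal to $\zeta\phi'(z_i)$ minus its mean, and then with $\pi=\chi_i$. Since $\Cov(\zeta\phi'(z_i),\chi_i)=\varrho\,\nu'(\varrho^2)/s_l$, we get
\begin{align*}
\E[\zeta\phi'(z_i)b]&=\frac{\varrho\,\nu'(q_l)}{s_l}\,\E[\partial_ib]+O(|\E b|)+O_\prec(d^{-1/2}),\\
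\E[\xi_{l,i}b]&=\E[\partial_ib]+\varsigma_i\,\E b+O_\prec(d^{-1/2}).
\end{align*}
As $\E_0b_l=0$, \eqref{eq:level} gives $|\E_{l-1}b_l|\prec1$. So the components along $\mathbf n$, taken over all rows, form the matrix $s_l^{-1}\nu'(q_l)\Diag(\E_{l-1}[b_l\xi_l^\top])S_l$, up to $O_\prec(1)$ in Frobenius norm. This agrees with the last term of \eqref{eq:back} up to $\simeq$, because $\Diag$ does not increase the nuclear norm.

It remains to show that the component of each row orthogonal to $\mathbf n$ is $O_\prec(d^{-1/2})$. Let $y\perp\mathbf n$ be a unit vector, and put $\hat y=(y,\ \phi'(z)\odot S_ly/s_l)$. Let $\nabla$ be the gradient in $\omega_l$. Integration by parts along $y$ gives
\[
\E[\phi'(z_i)\,b\,\omega^\top y]=\E[\phi'(z_i)\langle\nabla b,\hat y\rangle].
\]
Since $\phi'$ is odd, $\E\phi'(z_i)=0$, and we may apply the Poincar\'e inequality in $\zeta$. We have $|\hat y|\le C$. We also have $|\hat y'|\le C\max_{k\ne i}|z_k'|$, because $(S_ly)_i=0$. Both bounds are uniform in $y$. By \eqref{eq:others}, it is enough to prove that $|\nabla b|\prec1$ and $|(\nabla b)'|\prec d^{-1/2}$. For this, consider the function $\ell=\frac12|z_L-f^*|^2-\sum_{l<j<L}\langle\mu_j,z_j\rangle$ of level $l$. Its gradient is
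\[
\nabla\ell=[S_l,\ s_lI]^\top b_l-\big((Df^*)^\top\delta_L,\ 0\big),
\]
which has size $\sqrt d$. In particular $s_lb=\partial_i\ell$, so $s_l\nabla b=\partial_i\nabla\ell$ has size $1$. This gives both bounds and proves \eqref{eq:back}.

Let $\bar\Gamma_l$ be the total derivative of $\cE_\tau$ with respect to $S_l$. Then $\bar\Gamma_L=S_L-[T,\ 0]$. Split $W_{l+1}^\top\bar\Gamma_{l+1}=[\bar P_l,\ \bar Q_l]$. Since $s_l^2=\nu(\|S_l\|_F^2/m)$, the chain rule gives
\[
\bar\Gamma_l=\bar P_l+\frac{\nu'(q_l)}{s_l}(\tr\bar Q_l)\,S_l .
\]
The matrix $O_l^\top\bar Q_lO_l$ is deterministic and bounded, so $\Diag\bar Q_l\simeq(\tr\bar Q_l)I$ by \eqref{eq:haar}. By downward induction, $\Gamma_l\simeq\bar\Gamma_l$. For $l=1$ these are the two gradients. For $l\ge2$, the gradients are obtained from them by right multiplication by $[S_{l-1},\ s_{l-1}I]^\top$. This proves the first assertion.

\emph{Step 5: the AGOP.} Write $D_l=I+\Phi$ with $\Phi=\diag\phi'(z_l)$, and again use Step~2 with $t=1$. By Step~1, $\|G_l'\|\prec d^{-1/2}$. Row $i$ of $\Phi G_l$ is thus $\phi'(z_i)$ times a vector whose derivative in $\zeta$ has norm $O_\prec(d^{-1/2})$. By \eqref{eq:others}, the same holds for the off-diagonal part of row $i$ of $\Phi G_l\Phi$. By the Poincar\'e inequality, the expectations of these rows are $O_\prec(d^{-1/2})$. In the same way,
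\[
\E[\phi'(z_i)^2(G_l)_{ii}]=\tilde\nu(q_l)\,\E(G_l)_{ii}+O_\prec(d^{-1/2}).
\]
Returning to level $0$, we get
\[
\E_0[D_lG_lD_l]\simeq\E_0G_l+\tilde\nu(q_l)\Diag(\E_0G_l).
\]
By \eqref{eq:haar}, $\Diag\bar A_l\simeq(\tr\bar A_l)I$. Comparing with \eqref{eq:Abar}, downward induction gives $\E_0G_l\simeq\bar A_l$ for all $l$. The case $l=0$ is the second assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:equiv}]
The laws of (G) and (B) are invariant under the rotations $W_l\mapsto O_lW_lO_{l-1}^\top$ of the hidden layers. So are $\cE_\tau$, the $q_l$ and the norms of the weights. Hence $\bar\theta_n$ has the same law as its image under independent Haar rotations, and we may apply Lemma~\ref{lem:cons} conditionally on the unrotated weights. Combine it with $\|X\|_F^2\le\|X\|\,\|X\|_*$ and the operator-norm bounds of Lemma~\ref{lem:stab}. With high probability, for all $n\le N$,
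\[
\|\nabla\cL(\bar\theta_n)-\nabla\cE_\tau(\bar\theta_n)\|_F+\|A_f(\bar\theta_n)-\bar A_0(\bar\theta_n)\|_F\le d^{0.3}.
\]
By Lemma~\ref{lem:stab} and induction on $n\le N$, the weights of $\theta_n$ have norm at most $(\log d)^{C'}$. The same lemma shows, after enlarging $C'$, that $r_n=\|\theta_n-\bar\theta_n\|_F$ satisfies
\[
r_0=0,\qquad r_{n+1}\le(\log d)^{C'}(r_n+d^{0.3}).
\]
Since $N$ is fixed, $r_n\le d^{0.31}$ for large $d$. A last application of Lemma~\ref{lem:stab} compares $A_f(\theta_n)$ with $A_f(\bar\theta_n)$ and completes the proof.
\end{proof}

\end{document}
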